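\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}
\newtheorem{assumption}{Assumption}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\oq}{\overline{\mathcal{Q}}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\re}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\begin{document}
\title{Deception in Oligopoly Games Beyond Local Stability: An Explicit Gain
Bound for One Deceiver and a Rank Test for Several}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deception in Oligopoly Games Beyond Local Stability}
\institute{}
\maketitle

\begin{abstract}
A firm that knows the probing signals of its rivals can bias their model-free
Nash equilibrium seeking (NES) and regulate its own profit by integral feedback.
Tang, Krstic and Poveda proved local practical stability of this mechanism in
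$N$-player oligopolies, for sufficiently small gains and for reference payoffs
in an implicitly defined attainable set. We strengthen their theorem without
changing the dynamics. Suppose that there is one deceiver and that sales are
nonnegative when all firms price at cost. We compute the attainable set and give
an explicit gain bound under which the nominal average dynamics converge from all
prices at or above cost and from every initial deception gain, including
destabilizing ones. With the same gain, and with small and fast probing, the NES
dynamics converge exponentially to a periodic solution from any given compact
set of such states. For any number of deceivers, we enlarge the guaranteed region
of attraction and reduce the amplitude error from linear to quadratic order.
Finally, we give a rank test on the deception graph. When it fails, no reference
is attainable. When it holds, in almost every market, almost every reference
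produced by a stable steady state is attainable with gains of suitable sizes and
signs.

\keywords{Nash equilibrium seeking \and Deception \and Oligopoly \and Integral control.}
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Firms that do not know their demand curves can learn equilibrium prices by
experiment. In the Nash equilibrium seeking (NES) scheme of Frihauf, Krstic and
Ba\c{s}ar \cite{fkb}, each firm adds a sinusoid to its price and correlates it
with its measured profit. Tang et al.\ \cite{tang24} observed that this scheme
can be exploited. A player who copies a rival's sinusoid biases that rival's
gradient estimate, and an integrator can tune the bias until the deceiver earns a
prescribed payoff. They proved local practical stability in general games and
computed the attainable payoffs for one deceiver with one victim. They also showed
that a duopoly with equal marginal costs can tolerate arbitrarily high integral
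gain.

The work closest to ours is that of Tang, Krstic and Poveda \cite{source} on
$N$-player oligopolies. Their main theorem assumes that the reference costs lie in
an attainable set $\Omega$ and that the integral gain is small. It shows that
solutions starting sufficiently near the deceptive equilibrium approach an
$\co(1/\omega+\max_i a_i)$-neighborhood of it, where $\omega$ scales the probing
frequencies and the $a_i$ are the amplitudes. A model-free deceiver, however, does
not know where that equilibrium is. The theorem also gives no value for the
admissible gain, and \cite{source} identifies the computation of $\Omega$ as a
remaining difficulty.

The stochastic counterpart \cite{stoch} is local as well. Deception has since been
analyzed for bandit learning \cite{bandit} and for gradient play on manifolds
\cite{nonhol}, with constant deception parameters. Correlated price experiments
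have also been linked to conjectural variations equilibria \cite{light}. The
theory of low-gain integral control \cite{desoer,simpson} does treat an outer
integrator, but it assumes a plant that is stable for each frozen input in the
range considered. In the oligopoly, a large deception gain makes the prices
unstable.

\subsection{Our Contributions}
We keep the model and the algorithm of \cite{source} and prove three results.

First, consider one deceiver with any set of victims, in a market whose sales are
nonnegative at marginal-cost prices. We find $\Omega$ in closed form. We then give
an explicit gain bound under which the nominal average dynamics converge from
\emph{every} state with prices at or above cost (Theorem~\ref{main}(a)). For the
NES dynamics, only the probing parameters depend on the size of the initial
condition. The key is an identity that turns the integrator on profit into a
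proportional-integral controller on the deceiver's squared markup.

Second, for any number of deceivers and under the hypotheses of \cite{source}, we
prove convergence from compact sets of states whose deception gains lie in the
basin of the reduced dynamics (Theorem~\ref{main}(b)). In both cases the limit is
a periodic solution whose distance from the equilibrium is quadratic in the
amplitudes, up to a term that vanishes as $\omega\to\infty$. This part uses
standard perturbation methods \cite{khalil}.

Third, we determine which deception graphs admit attainable references when the
integral gains may have either sign (Theorem~\ref{graph}). In particular, $\Omega$
is empty whenever two deceivers are not themselves deceived. Thus, if no deceiver
is a victim, the case of one deceiver is the only one in which the theorem of
\cite{source} applies at all.

\section{System Model and Oligopoly Formulation}
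Inequalities and limits of vectors are understood entrywise. We write
$[N]=\{1,\dots,N\}$ and $\xi_\pm=\max\{\pm\xi,0\}$. A prime denotes a derivative
or a Jacobian.

\subsection{NES for the Oligopoly}
There are $N\ge2$ firms with prices $x_i$, marginal costs $m_i$ and consumer
resistances $R_i>0$. The total demand is $S_d>0$. Set
\[
R_\|=\Big(\sum_j\frac1{R_j}\Big)^{-1},\quad w_i=\frac{R_\|}{R_i},\quad
g_{ij}=\frac{w_iw_j}{R_\|},\quad g_i=\sum_{j\ne i}g_{ij}=\frac{1-w_i}{R_i},
\]
so that $\sum_iw_i=1$. The sales and costs in \cite{fkb,source} are
\[
s_i(x)=w_iS_d-g_ix_i+\sum_{j\ne i}g_{ij}x_j,\qquad J_i(x)=-s_i(x)(x_i-m_i).
\]
Let $c_i=s_i(m)$, and note that $\sum_ic_i=S_d$. As a function of the markups $p$,
the profit of firm $i$ is
\begin{equation}\label{profit}
P_i(p):=-J_i(m+p)=p_i\Big(c_i-g_ip_i+\sum_{j\ne i}g_{ij}p_j\Big).
\end{equation}
Hence $\partial_iP_i=[c-\cq p]_i$, where $[\cq]_{ii}=2g_i$ and
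$[\cq]_{ij}=-g_{ij}$ for $i\neq j$.

Firm $i$ probes with amplitude $a_i>0$ and frequency $\omega_i$, and adapts with
gain $k_i>0$. We let $K=\diag(k_1,\dots,k_N)$.

\begin{assumption}\label{freq}
We have $\omega_i=\omega\overline\omega_i$, where $\omega>0$ and the
$\overline\omega_i$ are distinct positive rationals.
\end{assumption}
We denote by $T$ a common period of the functions $\sin(\overline\omega_i\theta)$.
The next assumption is used only where it is invoked. It holds for equal marginal
costs and for the example in \cite{source}.

\begin{assumption}\label{pos}
Sales are nonnegative when all firms price at cost: $c\ge0$.
\end{assumption}

\subsection{Deception in the Oligopoly}
Number the deceivers $1,\dots,n$. Deceiver $k$ has a nonempty set of victims
$\mathcal D_k\subset[N]\setminus\{k\}$ and a reference profit
$r_k=-J_k^{\rm ref}$. The \emph{deception graph} is encoded by
$A\in\{0,1\}^{N\times n}$, where $A_{ik}=1$ exactly when $i\in\mathcal D_k$. The
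deceptive NES dynamics of \cite{source} are
\begin{subequations}\label{nes}
\begin{align}
x_i&=u_i+a_i\sin(\omega_it)+\delta_i\sum_{j\in\mathcal D_i}a_j\sin(\omega_jt),\\
\dot u_i&=-\frac{2k_i}{a_i}J_i(x)\sin(\omega_it),\qquad i\in[N],\\
\dot\delta_k&=\varepsilon\varepsilon_k\big(J_k(x)-J_k^{\rm ref}\big),
\qquad k\in[n],\label{integ}
\end{align}
\end{subequations}
where the last term of $x_i$ is absent for $i>n$. Here $\varepsilon>0$ and
$\Gamma=\diag(\varepsilon_1,\dots,\varepsilon_n)$. The $\varepsilon_k$ are
positive in \cite{source}. We allow any nonzero values. We use the state
$\zeta=(p,\delta)$ with $p=u-m$.

Define $X_k=\diag(A_{1k}g_{1k},\dots,A_{Nk}g_{Nk})$ and
$\oq(\delta)=\cq-\sum_k\delta_kX_k$. As verified in the proof of
Theorem~\ref{main}, averaging \eqref{nes} and letting the amplitudes tend to zero
gives the \emph{nominal average dynamics}
\begin{equation}\label{avg}
\dot p=K\big(c-\oq(\delta)p\big),\qquad
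\dot\delta_k=\varepsilon\varepsilon_k\big(r_k-P_k(p)\big).
\end{equation}

\section{Main Results}
\subsection{Stability}
The \emph{stability-preserving set} is
$\Delta=\{\delta\in\re^n:-K\oq(\delta)\text{ is Hurwitz}\}$. It is shown in
\cite{source} to contain the open unit ball. For $\delta\in\Delta$, the
steady-state markups and the deceivers' profits are
\[
h(\delta)=\oq(\delta)^{-1}c,\qquad \Pi(\delta)=\big(P_k(h(\delta))\big)_{k\in[n]}.
\]
All three objects can be computed exactly.

\begin{lemma}\label{delta}
Let $d_i=2-w_i-\sum_kA_{ik}w_k\delta_k$ and $\rho=\sum_iw_i/d_i$. Then
\[
\Delta=\{\delta:\oq(\delta)\text{ is positive definite}\}
=\{\delta:d>0,\ \rho<1\}.
\]
On this open convex set, $\oq(\delta)^{-1}$ has positive entries, and
\begin{equation}\label{steady}
W:=w^\top h=\frac{R_\|}{1-\rho}\sum_j\frac{c_j}{d_j},\quad
h_i=\frac{R_ic_i+W}{d_i},\quad \Pi_k=\frac{(d_k-1)h_k^2}{R_k}.
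\end{equation}
\end{lemma}
\begin{proof}
The matrix $K\oq$ is similar to the symmetric matrix $K^{1/2}\oq K^{1/2}$, which
gives the first equality. The second follows from
$R_\|\oq=\diag(w_id_i)-ww^\top$. By the Sherman--Morrison formula,
\[
[\oq^{-1}]_{ij}=\frac{R_i}{d_i}\mathbf 1_{\{i=j\}}+\frac{R_\|}{(1-\rho)d_id_j}>0,
\]
which yields $h$ and $W$. Finally, $R_ks_k(m+h)=R_kc_k+W-h_k=(d_k-1)h_k$.
\qedwhite
\end{proof}

In our notation, the notion of attainability from \cite{tang24,source} reads as
follows.

\begin{definition}\label{attain}
The vector $J^{\rm ref}=-r$ is attainable if some $\delta^*\in\Delta$ satisfies
$\Pi(\delta^*)=r$ and makes $-\Gamma\Pi'(\delta^*)$ Hurwitz. The attainable
vectors form the set $\Omega$.
\end{definition}

When $n=1$ we write $X=X_1$, and we regard $\delta$, $r$ and $\Pi$ as scalars.

\begin{lemma}\label{one}
Let $n=1$ and $\varepsilon_1>0$, and let Assumption~\ref{pos} hold. Then
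$\Delta=(-\infty,\delta_c)$, where $\delta_c$ is the unique solution of $\rho=1$
with $d>0$. On $\Delta$ we have $h>0$, $h'=\oq^{-1}Xh>0$ and $\Pi=g_1h_1^2$.
Moreover, $\Omega=(-\infty,-r_{\min})$, where
\[
r_{\min}=g_1\Big(\frac{R_1c_1+W_\infty}{2-w_1}\Big)^2,\qquad
W_\infty=\frac{R_\|\sum_{j\notin\mathcal D_1}c_j/(2-w_j)}
{1-\sum_{j\notin\mathcal D_1}w_j/(2-w_j)}.
\]
Each $J^{\rm ref}\in\Omega$ determines a unique $\delta^*$.
\end{lemma}
\begin{proof}
On the half-line where $d>0$, the function $\rho$ increases strictly to $+\infty$,
and $\rho(0)<\sum_iw_i=1$. This gives $\Delta$. Since $c\ge0$ and $c\ne0$,
Lemma~\ref{delta} gives $h>0$. Differentiating $\oq h=c$ gives the formula for
$h'$. Since $d_1=2-w_1$, we get $\Pi=g_1h_1^2$, so $\Pi'>0$. By \eqref{steady},
$\Pi\to r_{\min}$ as $\delta\to-\infty$, and $\Pi\to\infty$ as
$\delta\uparrow\delta_c$. \qedwhite
\end{proof}

Given $J^{\rm ref}\in\Omega$ and $\delta^*$ as in Definition~\ref{attain}, let
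$p^*=h(\delta^*)$ and $\zeta^*=(p^*,\delta^*)$. Let $\mathcal A$ be the basin of
attraction of $\delta^*$ for the \emph{reduced dynamics}
\begin{equation}\label{red}
\dot\delta=\Xi(\delta):=\Gamma\big(r-\Pi(\delta)\big),\qquad\delta\in\Delta.
\end{equation}
In the setting of Lemma~\ref{one} we have $\mathcal A=\Delta$. In that setting we
also put $M=K\oq(\delta^*)$ and
\[
\sigma=\max_i\frac{h_i'(\delta^*)}{p_i^*},\qquad
\tau_0=\frac{[M^{-1}p^*]_1}{p_1^*},\qquad \tau_1=\frac1{2k_1g_1}.
\]
Thus $\sigma$ is the largest relative sensitivity of a markup to deception, while
$\tau_0$ and $\tau_1$ are response times of the market and of the deceiver. The
probing parameters enter through
\[
\nu=\overline a^{\,2}+\frac1{\underline a^{2}\omega},\qquad
\overline a=\max_ia_i,\quad\underline a=\min_ia_i.
\]

\begin{theorem}\label{main}
Let Assumption~\ref{freq} hold, let $J^{\rm ref}\in\Omega$, and let
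$\mathcal C\subset\re^{N+n}$ be compact. Consider either of the following cases.
\begin{enumerate}
\item[(a)] There is one deceiver, Assumption~\ref{pos} holds,
$\mathcal C\subset\re^N_{\ge0}\times\re$, and
\begin{equation}\label{gain}
0<\varepsilon\varepsilon_1\le\frac1{4r\sigma(\tau_0+\tau_1)}.
\end{equation}
\item[(b)] The number of deceivers is arbitrary,
$\mathcal C\subset\re^N\times\mathcal A$, and $\varepsilon$ is below a suitable
threshold $\varepsilon^*(\mathcal C)>0$.
\end{enumerate}
Then $\zeta^*$ is an exponentially stable equilibrium of \eqref{avg} that attracts
every point of $\mathcal C$. Moreover, there are $\nu^*,C,\gamma>0$, independent
of $a_1,\dots,a_N$ and $\omega$, with the following property. If $\nu\le\nu^*$,
then \eqref{nes} has a $T/\omega$-periodic solution $\zeta^\circ$ such that every
solution of \eqref{nes} with $\zeta(0)\in\mathcal C$ satisfies
\begin{equation}\label{conv}
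|\zeta(t)-\zeta^\circ(t)|\le C\exp(-\gamma t),\qquad
|\zeta^\circ(t)-\zeta^*|\le C\nu,\qquad t\ge0.
\end{equation}
For each deceiver $k$, the mean of $J_k(x)$ over $[t,t+T/\omega]$ tends to
$J_k^{\rm ref}$ as $t\to\infty$.
\end{theorem}

The bound \eqref{gain} does not involve $\mathcal C$. Hence, in case (a),
$\zeta^*$ attracts all of $\re^N_{\ge0}\times\re$ under \eqref{avg}. Case (b)
contains \cite[Theorem 1]{source}: take a small ball for $\mathcal C$, amplitudes
below $\sqrt{\nu^*/2}$, and $\omega>2/(\underline a^2\nu^*)$.

In case (a) we bound the upper and lower limits of a solution in terms of each
other, as in Wright's treatment of his delay equation \cite{wright}. To obtain
these bounds we add a function of the markups to the integrator state, in the
spirit of forwarding \cite{mazenc}.

\begin{proof}
We treat \eqref{avg} in the two cases and then pass to \eqref{nes}.

\medskip\noindent\textbf{Part I: the system \eqref{avg} in case (a).}
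Let $\eta=\varepsilon\varepsilon_1$. The off-diagonal entries of $M$ are negative
and $M^{-1}p^*>0$. The first row of $M(M^{-1}p^*)=p^*$ therefore gives
$p_1^*\le2k_1g_1[M^{-1}p^*]_1$, that is, $\tau_1\le\tau_0$. Also,
$\Pi'(\delta^*)=2g_1p_1^*h_1'(\delta^*)\le2r\sigma$. Thus \eqref{gain} implies
\begin{equation}\label{quarter}
\eta\tau_1\Pi'(\delta^*)\le\tfrac14.
\end{equation}
Fix a solution with $p(0)\ge0$ and any $\delta(0)\in\re$.

\smallskip\noindent\emph{Step 1: a change of integrator state.}
The vector $p$ solves a linear equation with nonnegative off-diagonal coefficients
and input $Kc\ge0$. Hence $p(t)\ge0$. Firm 1 is not deceived, so \eqref{profit}
gives $p_1\dot p_1=k_1(P_1-g_1p_1^2)$. With $y=g_1p_1^2-r$, this reads
$P_1-r=y+\tau_1\dot y$. Consequently,
\begin{equation}\label{psi}
\psi:=\delta+\eta\tau_1y\qquad\text{satisfies}\qquad\dot\psi=-\eta y.
\end{equation}
Since $y\ge-r$, we obtain $\delta(t)\le\psi(0)+\eta r(t+\tau_1)$. On bounded time
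intervals, the derivative of $\sum_ip_i$ is therefore at most a constant times
$1+\sum_ip_i$. So $p$, and then $\delta$, are bounded on such intervals, and the
solution exists for all $t\ge0$. Define
\[
E_\pm=\limsup_{t\to\infty}\ \max_i\Big(\frac{p_i(t)}{p_i^*}-1\Big)_\pm.
\]
Positivity gives $E_-\le1$. We do not yet know that $E_+$ is finite.

\smallskip\noindent\emph{Step 2: comparison tools.}
For $b\in\Delta$, put $M_b=K\oq(b)$, $e=p-h(b)$ and $y_b=\Pi(b)-r$. Then
\begin{equation}\label{err}
\dot e=-M_be+(\delta-b)KXp,\qquad y-y_b=g_1\big(p_1+h_1(b)\big)e_1.
\end{equation}
The matrix $\exp(-M_bt)$ is nonnegative and tends to zero. Variation of constants
gives
\begin{equation}\label{comp}
\begin{aligned}
\delta(t)\le b\text{ for large }t\ &\Longrightarrow\ \limsup p\le h(b),\\
\delta(t)\ge b\text{ for large }t\ &\Longrightarrow\ \liminf p\ge h(b).
\end{aligned}
\end{equation}
For almost every $t$, the derivative of $(e_i)_\pm$ is
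$\pm\mathbf 1_{\{\pm e_i>0\}}\dot e_i$. The off-diagonal entries of $-M_b$ are
nonnegative, and $p_i<h_i(b)$ when $e_i<0$. Hence
\begin{align*}
\tfrac{d}{dt}e_-&\le-M_be_-+(\delta-b)_-KXh(b),\\
\tfrac{d}{dt}e_+&\le-M_be_++(\delta-b)_+KXp.
\end{align*}
Let $\ell_b^\top>0$ be the first row of $M_b^{-1}$. Then
$\ell_b^\top KXh(b)=h_1'(b)$ and $\ell_{\delta^*}^\top p^*=\tau_0p_1^*$. Multiplying
the inequalities by $\ell_b^\top$ yields
\begin{align}
\tfrac d{dt}\,\ell_b^\top e_-&\le-(e_1)_-+h_1'(b)(\delta-b)_-,\label{minus}\\
\tfrac d{dt}\,\ell_b^\top e_+&\le-(e_1)_++\beta h_1'(b)(\delta-b)_+
\quad\text{whenever }p\le\beta h(b).\label{plus}
\end{align}

We also use the following \emph{barrier principle}. Let $\phi$ and $L\ge0$ be
locally Lipschitz functions of time, with $\overline L=\limsup L<\infty$. Suppose
that, for some $\kappa>0$, we have $\dot\phi+\dot L\le-\kappa$ at almost every
large $t$ with $\phi(t)>\phi_0$. Then $\limsup\phi\le\phi_0+\overline L$. Indeed,
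fix a level above $\phi_0+\overline L$. For large $t$, whenever $\phi+L$ exceeds
this level, we have $\phi>\phi_0$, so $\phi+L$ decreases at rate at least $\kappa$.
Thus $\phi\le\phi+L$ eventually stays at or below the level.

\smallskip\noindent\emph{Step 3: an upper bound on $\delta$.}
Take $b\in\Delta$ with $b>\delta^*$, so that $y_b>0$. By \eqref{quarter}, we may
take $b$ so close to $\delta^*$ that $\eta\tau_1\Pi'(b)\le1$. Let
$L=2\eta g_1h_1(b)\,\ell_b^\top e_-$. This function is bounded however large the
prices become, because $e_-\le h(b)$.

Suppose that $\psi>b+\eta\tau_1y_b$. Then
$(\delta-b)_-\le\eta\tau_1(y-y_b)_+$. By \eqref{err}, we also have
$(y-y_b)_-\le2g_1h_1(b)(e_1)_-$. From \eqref{psi} and \eqref{minus},
\begin{align*}
\dot\psi+\dot L&\le-\eta y_b-\eta(y-y_b)_++\eta\Pi'(b)(\delta-b)_-\\
&\le-\eta y_b-\eta\big(1-\eta\tau_1\Pi'(b)\big)(y-y_b)_+\le-\eta y_b<0.
\end{align*}
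The barrier principle gives
\[
\limsup\psi\le b+\eta\tau_1y_b
+2\eta g_1h_1(b)\,\ell_b^\top\big(h(b)-(1-E_-)p^*\big).
\]
Letting $b\downarrow\delta^*$, we get $\limsup\psi\le\delta^*+2\eta r\tau_0E_-$.
Moreover, $\limsup(-y)\le r(1-(1-E_-)^2)\le2rE_-$. Hence, by \eqref{gain},
\begin{equation}\label{upper}
\limsup\delta\le\delta^*+2\eta r(\tau_0+\tau_1)E_-\le\delta^*+\frac{E_-}{2\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 4: an upper bound on $p$.}
The nonnegative matrix $G=\oq(\delta^*)^{-1}X$ satisfies
$Gp^*=h'(\delta^*)\le\sigma p^*$, so its spectral radius is at most $\sigma$. For
$0\le v<1/\sigma$, the symmetric matrix $\oq(\delta^*+v)=\oq(\delta^*)(I-vG)$ is
thus nonsingular, and by continuity in $v$ it is positive definite. Therefore
$\delta^*+v\in\Delta$ and
\[
h(\delta^*+v)=\sum_{j\ge0}(vG)^jp^*\le\frac{p^*}{1-v\sigma}.
\]
Apply \eqref{comp} with $b=\delta^*+v$, and let $v\downarrow E_-/(2\sigma)$. This
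gives
\begin{equation}\label{eplus}
E_+\le\frac{E_-}{2-E_-}\le E_-\le1.
\end{equation}

\smallskip\noindent\emph{Step 5: a lower bound on $\delta$.}
Fix $\beta\in(1+E_+,9/4)$, so that $\beta(1+\beta)/2<4$. Take $b<\delta^*$, so
that $y_b<0$. If $b$ is close enough to $\delta^*$, then $p\le\beta h(b)$ for
large $t$, and by \eqref{quarter},
\[
\chi:=\tfrac12\beta(1+\beta)\,\eta\tau_1\Pi'(b)\le1.
\]
Now let $L=(1+\beta)\eta g_1h_1(b)\,\ell_b^\top e_+$. Suppose that $t$ is large and
$\psi<b+\eta\tau_1y_b$. Then $(\delta-b)_+\le\eta\tau_1(y-y_b)_-$, and
$(y-y_b)_+\le(1+\beta)g_1h_1(b)(e_1)_+$. From \eqref{psi} and \eqref{plus},
\[
-\dot\psi+\dot L\le\eta y_b-\eta(1-\chi)(y-y_b)_-\le\eta y_b<0.
\]
Since $e_+\le(\beta-1)h(b)$ for large $t$, the barrier principle for $-\psi$ gives
\[
\liminf\psi\ge b+\eta\tau_1y_b-(\beta^2-1)\eta g_1h_1(b)\,\ell_b^\top h(b).
\]
Let $b\uparrow\delta^*$ and then $\beta\downarrow1+E_+$. Because
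$(1+E_+)^2-1\le3E_+$, we get $\liminf\psi\ge\delta^*-3\eta r\tau_0E_+$. Likewise,
$\limsup y\le3rE_+$. Hence
\begin{equation}\label{lower}
\liminf\delta\ge\delta^*-3\eta r(\tau_0+\tau_1)E_+\ge\delta^*-\frac{3E_+}{4\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 6: convergence.}
For $v\ge0$ we have $(I+vG)h(\delta^*-v)=p^*$ and $h(\delta^*-v)\le p^*$. Thus
$h(\delta^*-v)\ge p^*-vGp^*\ge(1-v\sigma)p^*$. Apply \eqref{comp} with
$b=\delta^*-v$, and let $v\downarrow3E_+/(4\sigma)$. This gives
$E_-\le\frac34E_+$. Together with \eqref{eplus}, it forces $E_-=E_+=0$. So
$p\to p^*$, and $\delta\to\delta^*$ by \eqref{upper} and \eqref{lower}.

\smallskip\noindent\emph{Step 7: exponential stability.}
Suppose that the Jacobian of \eqref{avg} at $\zeta^*$ has an eigenvector
$(\xi,\vartheta)$ whose eigenvalue $\lambda$ satisfies
$\operatorname{Re}\lambda\ge0$. Linearizing \eqref{err} and \eqref{psi} gives
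\[
\xi=(\lambda I+M)^{-1}KXp^*\vartheta,\qquad
\lambda\vartheta=-2\eta g_1p_1^*(1+\tau_1\lambda)\xi_1.
\]
Hence $\vartheta\ne0$ and $\lambda+(1+\tau_1\lambda)\widehat\varphi(\lambda)=0$,
where $\widehat\varphi$ is the Laplace transform of
$\varphi(t)=2\eta g_1p_1^*[\exp(-Mt)KXp^*]_1\ge0$. We have
$0<\widehat\varphi(0)=\eta\Pi'(\delta^*)\le2\eta r\sigma$ and
\[
\int_0^\infty t\varphi(t)\,dt=2\eta g_1p_1^*[M^{-1}h'(\delta^*)]_1
\le2\eta r\sigma\tau_0.
\]
Using $|1-\exp(-\lambda t)|\le|\lambda|t$ and \eqref{gain}, we obtain
\begin{align*}
|\lambda|<|\lambda+\widehat\varphi(0)|
&\le|\widehat\varphi(0)-\widehat\varphi(\lambda)|
+\tau_1|\lambda|\,|\widehat\varphi(\lambda)|\\
&\le2\eta r\sigma(\tau_0+\tau_1)|\lambda|\le\tfrac12|\lambda|.
\end{align*}
This is impossible, so the Jacobian is Hurwitz.

\medskip\noindent\textbf{Part II: the system \eqref{avg} in case (b).}
Now let $e=p-h(\delta)$ and $\vartheta=\delta-\delta^*$. On compact subsets of
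$\re^N\times\Delta$, with constants independent of $\varepsilon$,
\begin{equation}\label{sp}
\dot e=-K\oq(\delta)e+\varepsilon\,\co(|e|+|\vartheta|),\qquad
\dot\delta=\varepsilon\big(\Xi(\delta)+\co(|e|)\big).
\end{equation}
Let $Y$ be the positive definite solution of
$Y\Xi'(\delta^*)+\Xi'(\delta^*)^\top Y=-2I$, and let
$V=e^\top K^{-1}e+\vartheta^\top Y\vartheta$. By Lemma~\ref{delta}, there are
$v_0,\kappa,C_1>0$, independent of $\varepsilon$, such that on $\{V\le v_0\}$,
\[
\dot V\le-(\kappa-C_1\varepsilon)|e|^2+C_1\varepsilon|e||\vartheta|
-\varepsilon|\vartheta|^2.
\]
This form is negative definite for small $\varepsilon$. Then $\zeta^*$ is
exponentially stable and attracts $\{V\le v_0\}$. In particular, the Jacobian at
$\zeta^*$ is Hurwitz.

It remains to reach $\{V\le v_0\}$. Consider the solutions of \eqref{red} that
start in the projection of $\mathcal C$. By compactness, they all satisfy
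$\vartheta^\top Y\vartheta\le v_0/2$ at some common time $t_1>0$. Up to that time
they lie in the interior of a compact convex set $\Delta_0\subset\Delta$, on which
$\oq$ is uniformly positive definite.

Take a solution of \eqref{sp} that starts in $\mathcal C$, with $\varepsilon$
small. While $\delta\in\Delta_0$, differentiating $e^\top K^{-1}e$ shows that $e$
stays in a fixed bounded set and that
$|e(t)|\le C_2(\exp(-\kappa_2t)+\varepsilon)$, where $C_2,\kappa_2>0$ do not depend
on $\varepsilon$. By Gronwall's inequality, for $t\le t_1/\varepsilon$ the point
$\delta(t)$ is then within $\co(\varepsilon)$ of the corresponding solution of
\eqref{red} at time $\varepsilon t$. For small $\varepsilon$, it follows that
$\delta$ stays in $\Delta_0$ up to time $t_1/\varepsilon$, and that $V\le v_0$ at
that time.

\medskip\noindent\textbf{Part III: the system \eqref{nes}.}
Fix $\varepsilon$, and assume $\nu\le1$. Write \eqref{avg} as
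$\dot\zeta=F(\zeta)$ and \eqref{nes} as $\dot\zeta=f(\omega t,\zeta)$. The field
$f$ is polynomial in $\zeta$ and $T$-periodic in its first argument. On any fixed
ball, its $C^2$ norm in $\zeta$ is $\co(1/\underline a)$. Let $\overline f$ be its
mean over a period.

The profits are quadratic, and products of one or three sines are odd and so have
zero mean. Hence the $p_i$-component of $\overline f$ is exactly
\[
k_i\Big(\partial_iP_i+\sum_kA_{ik}\delta_k\partial_kP_i\Big)
=k_i[c-\oq(\delta)p]_i,
\]
as in \cite{source}. In the $\delta_k$-component, the terms linear in the probing
signals have zero mean. Thus $\overline f-F=\co(\overline a^{\,2})$ in $C^1$ on any
fixed ball.

Put $\Phi(\theta,z)=\int_0^\theta(f(\theta_1,z)-\overline f(z))\,d\theta_1$. This
function is $T$-periodic in $\theta$ and vanishes at $\theta=0$. The function
$\zeta=z+\Phi(\omega t,z)/\omega$ solves \eqref{nes} whenever
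\[
\big(I+\partial_z\Phi/\omega\big)\dot z
=\overline f(z)+f(\omega t,z+\Phi/\omega)-f(\omega t,z).
\]
On any fixed ball and for small $\nu$, this equation takes the form
\begin{equation}\label{pert}
\dot z=F(z)+\mathcal E(t,z).
\end{equation}
Here $\mathcal E$ is $T/\omega$-periodic, and both $\mathcal E$ and $\Phi/\omega$
are $\co(\nu)$ in the $C^1$ norm with respect to $z$.

Since $F'(\zeta^*)$ is Hurwitz, there are an inner product, a number $\gamma>0$,
and a closed ball $\mathcal B$ about $\zeta^*$ in the induced norm, such that
$\langle\xi,F'(z)\xi\rangle\le-2\gamma\|\xi\|^2$ for all $\xi$ and all
$z\in\mathcal B$. For small $\nu$, solutions $z,\tilde z$ of \eqref{pert} in
$\mathcal B$ therefore satisfy
\[
\tfrac d{dt}\|z-\zeta^*\|\le-2\gamma\|z-\zeta^*\|+\co(\nu),\qquad
\tfrac d{dt}\|z-\tilde z\|\le-\gamma\|z-\tilde z\|.
\]
So $\mathcal B$ and a concentric ball of radius $\co(\nu)$ are forward invariant,
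and the period map is a contraction on both. Its fixed point gives a periodic
solution in the smaller ball, which attracts $\mathcal B$ at rate $\gamma$.

By Part I or Part II and compactness, there is a time $t_0$ at which all solutions
of \eqref{avg} from $\mathcal C$ lie within half the radius of $\mathcal B$ from
$\zeta^*$. They are uniformly bounded on $[0,t_0]$. By Gronwall's inequality, for
small $\nu$ the solutions of \eqref{pert} from $\mathcal C$ stay within $\co(\nu)$
of them on $[0,t_0]$, and so lie in $\mathcal B$ at time $t_0$. Returning to
$\zeta$ proves \eqref{conv}. The last claim follows by integrating \eqref{integ}
over $[t,t+T/\omega]$, because $\delta(t+T/\omega)-\delta(t)\to0$. \qedwhite
\end{proof}

\subsection{Attainability with Several Deceivers}
By \eqref{steady}, the steady-state profit of a firm that nobody deceives depends
on $\delta$ only through the average markup $W$. Two such deceivers are therefore
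trying to regulate the same scalar. The next theorem makes this obstruction exact.
For $S\subset[n]$, let $A_S$ be the submatrix of $A$ with rows and columns in $S$.

\begin{theorem}\label{graph}
Consider the condition
\begin{equation}\label{rank}
\rank A=n\qquad\text{and}\qquad\rank A_{[n]}\ge n-1.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{rank} fails, then $\Omega$ is empty for every market and
every $\Gamma$.
\item[(ii)] If \eqref{rank} holds, then the following is true for all resistances
and Lebesgue-almost every $(m,S_d)$. The set $\Pi(\Delta)$ contains a neighborhood
of the Nash profits $\Pi(0)$. For almost every $r\in\Pi(\Delta)$, there are nonzero
gains $\varepsilon_1,\dots,\varepsilon_n$, depending on $r$ and possibly negative,
for which $-r\in\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Differentiating $W=\sum_iw_i(R_ic_i+W)/d_i$ gives
\[
\frac{\partial W}{\partial\delta_l}=w_lv_l,\qquad
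v_l=\frac1{1-\rho}\sum_iA_{il}\frac{w_ih_i}{d_i}.
\]
Since $R_k\Pi_k=(R_kc_k+W)^2(d_k-1)/d_k^2$, it follows that
$[\Pi']_{kl}=H_{kl}w_l/R_k$, where
\begin{equation}\label{jac}
\begin{gathered}
H=\alpha v^\top-\diag(\beta)A_{[n]},\\
\alpha_k=\frac{2h_k(d_k-1)}{d_k},\qquad\beta_k=\frac{h_k^2(2-d_k)}{d_k}.
\end{gathered}
\end{equation}

(i) If $A\xi=0$ for some $\xi\ne0$, then $v^\top\xi=0$ and $H\xi=0$. If
$\rank A_{[n]}\le n-2$, then $\rank H\le n-1$. In either case $\Pi'$ is singular
throughout $\Delta$.

(ii) We first build sets $[n]=S_n\supset\dots\supset S_1$ with $|S_j|=j$ and
$\rank A_{S_j}\ge j-1$. If $A_{S_j}$ is invertible, delete any index. Otherwise its
kernel is spanned by one vector, and we delete an index at which that vector is
nonzero. In both cases the remaining $j-1$ columns are independent, and deleting
the corresponding row lowers their rank by at most one.

Fix $S=S_j$ and set $\delta=0$. We claim that the principal minor $\det H_S$ is a
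nonzero polynomial in $h\in\re^N$. When no entry of $h$ vanishes, put
$q_k=\alpha_k/\beta_k=2(1-w_k)/(w_kh_k)$. The matrix determinant lemma gives
\[
\frac{\det H_S}{\prod_{k\in S}\beta_k}=\det(-A_S)+v_S^\top\adj(-A_S)\,q_S.
\]
Suppose that $A_S$ is singular. Then $\adj(-A_S)=\xi\upsilon^\top$, with
$\xi,\upsilon\ne0$, so the right side is $(v_S^\top\xi)(\upsilon^\top q_S)$. The
first factor is a nonzero linear form in $h$, because the columns of $A$ are
independent. The second is a nonzero linear form in the variables $1/h_k$.

Suppose instead that $A_S$ is invertible. Then $|S|\ge2$, since $A_S$ has zero
diagonal. The right side is $\det(-A_S)(1-v_S^\top A_S^{-1}q_S)$. The expression
$v_S^\top A_S^{-1}q_S$ is a linear combination of the monomials $h_i/h_k$. Its
constant term is
\[
\frac2{1-\rho}\sum_{k\in S}\frac{1-w_k}{2-w_k}>\sum_{k\in S}(1-w_k)\ge|S|-1\ge1,
\]
so it is not identically $1$. This proves the claim.

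The linear map $(m,S_d)\mapsto c$ is onto $\re^N$: take $m_i=-R_ic_i$ and
$S_d=\sum_ic_i$. Also, $h(0)=\cq^{-1}c$. Hence, for almost every $(m,S_d)$, all $n$
minors $\det H_{S_j}$ are nonzero at $\delta=0$. Fix such a market. By the inverse
function theorem, $\Pi(\Delta)$ contains a neighborhood of $\Pi(0)$. The minors are
nonzero rational functions of $\delta$, so the set $Z\subset\Delta$ on which one of
them vanishes is null. Since $\Pi$ is smooth, $\Pi(Z)$ is null too.

Let $r\in\Pi(\Delta)\setminus\Pi(Z)$, and choose $\delta^*\in\Delta$ with
$\Pi(\delta^*)=r$. After relabeling the deceivers, all leading principal minors of
$\Pi'(\delta^*)$ are nonzero. The Fisher--Fuller theorem \cite{fisher,ballantine}
states that any real matrix with this property can be multiplied on the left by a
real diagonal matrix so that all eigenvalues of the product are positive. We take
that diagonal matrix as $\Gamma$. \qedwhite
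\end{proof}

\begin{remark}
Condition \eqref{rank} fails if two deceivers have the same set of victims, or if
two deceivers are deceived by nobody. It holds for directed chains, for directed
cycles, and when every firm deceives all the others. If no deceiver is a victim,
then $A_{[n]}=0$, and \eqref{rank} forces $n=1$.
\end{remark}

\section{Numerical Examples}
We first evaluate our formulas for the market in \cite{source}, where
$R=(0.67,0.36,0.8)$, $m=(20,29,30)$, $S_d=100$, $K=\diag(0.02,0.019,0.22)$, and firm
1 deceives firm 3.\footnote{These parameters give $[\cq]_{33}\approx1.93$. The
matrix printed in \cite{source} has $2.18$ in that position, so our $\delta^*$
differs from the value reported there.} Here $c\approx(37.2,44.2,18.6)$, so
Assumption~\ref{pos} holds. Lemma~\ref{one} gives $\delta_c\approx4.91$ and
$r_{\min}\approx677$. For $r=1200$ we find
\[
\delta^*\approx1.09,\qquad\sigma\approx0.262,\qquad\tau_0\approx38.9,\qquad
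\tau_1\approx23.0.
\]
Thus Theorem~\ref{main}(a) applies for
$0<\varepsilon\varepsilon_1\le1.2\times10^{-5}$. This is about one eighth of the
gain simulated in \cite{source}. We do not claim that the constant in \eqref{gain}
is optimal.

The next three examples show that the conclusion of Theorem~\ref{main}(a) for
\eqref{avg} can fail if the gain is unrestricted, if negative markups are allowed,
or if there are two deceivers. Take $N=3$, $R_i=1/3$, $S_d=6$ and equal marginal
costs. Then $g_{ij}=1$, $c_i=2$ and $h(0)=(1,1,1)$. Every deceiver has reference
profit $2$, and $\delta^*=0$.

\smallskip\noindent\emph{Large gain.}
Let firm 1 deceive firm 2, with $K=\diag(1,\frac18,1)$ and
$\eta=\varepsilon\varepsilon_1$. The linearization at $\zeta^*$ preserves the
subspace on which the deviations of $p_1$ and $p_3$ agree. On that subspace its
characteristic polynomial is
\[
\lambda^3+\tfrac72\lambda^2+\tfrac{10+\eta}{8}\lambda+\tfrac\eta2.
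\]
By the Routh--Hurwitz criterion, $\zeta^*$ is unstable for $\eta>70$.

\smallskip\noindent\emph{Negative markups.}
With the same deception graph, $p=(-1,-5,-1)$ and $\delta=4$ form a second
equilibrium of \eqref{avg}, for all gains.

\smallskip\noindent\emph{Two deceivers.}
Let firm 1 deceive firm 2, and let firm 2 deceive firm 3. By \eqref{jac},
\[
\Pi'(0)=\frac15\begin{bmatrix}2&2\\1&2\end{bmatrix},
\]
so the reference is attainable for all positive $\varepsilon_1,\varepsilon_2$.
However, $p=(1,\frac23,\frac43)$ and $\delta=(-\frac52,\frac54)$ form a second
equilibrium of \eqref{avg}, with positive markups and $\delta\in\Delta$.

\section{Conclusion}
When sales at marginal-cost prices are nonnegative, a single deceiver does not need
to start near its target or inside the stability-preserving set. One explicit gain
bound covers all initial prices at or above cost, and only the probing has to be
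adapted to the size of the initial condition. With several deceivers this property
can fail, and a rank condition on the deception graph decides, for generic markets
and gains of either sign, whether any reference is attainable. Three questions
remain open: the largest gain for which Theorem~\ref{main}(a) holds, whether its
amplitudes can be chosen independently of the initial condition, and which graphs
admit attainable references when all integral gains must be positive.

\end{document}
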